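# Informativity of Data-Knowledge Pairs for Linear Functionals of Lyapunov Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banno recently characterized when data and prior knowledge determine the entire solution of a Lyapunov equation. Often only some linear functionals of the solution are needed, such as a trace or a squared $H_2$ norm. This paper extends the characterization to any family of linear functionals. First, for a system of order $n$ and arbitrary prior knowledge, we give a necessary and sufficient condition for the solution to be determined modulo a $k$-dimensional subspace. The affine hull of the consistent systems is replaced by their polynomial hull of degree $\min\{k+1,n(n+1)/2\}$. This degree is optimal for all $n$ and $k<n^2$, and Banno's theorem is the case $k=0$. Second, when the consistent set has interior in a given affine hull, we give a randomized polynomial-time test and show that the problem is equivalent to symbolic determinant identity testing. Finally, for uncertainty of the form $A_0+HC$, we find all determined functionals in closed form, provided that $\operatorname{rank}C\ge2$ or the equation has a symmetric right-hand side.

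## I. INTRODUCTION

Measurements that do not identify a dynamical system may still answer a particular question about it. Data informativity [1] makes this precise by asking whether all models that explain the data give the same answer. Prior knowledge removes some of these models and can therefore make more questions answerable. Its effect has been studied for stabilization [2] and, under affine constraints, for controllability and stability [3].

For Lyapunov equations, informativity of data alone was studied in [4]. The closest work to ours is that of Banno [5], who introduced *joint informativity* of a data-knowledge pair and characterized it for arbitrary prior knowledge. His proof shows that a solution shared by all consistent state matrices is shared by their affine hull. This reduces the question to finitely many linear equations.

That theorem concerns the whole solution. When its condition fails, it does not tell us whether an entry, the trace, or an output Gramian is nevertheless determined. Its proof does not extend to these quantities, because their constancy does not pass to the affine hull (Example 1).

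This paper characterizes informativity for all such linear quantities.

1. For arbitrary prior knowledge, Theorem 1 gives a finite system of linear equations that is solvable exactly when the solution is determined modulo a prescribed subspace. It contains [5, Theorem 1], and the degree that it uses cannot be lowered (Proposition 2).
2. For consistent sets with interior in a given affine hull, Theorem 2 gives deterministic and randomized tests and identifies the complexity of the problem.
3. For the structured prior knowledge $A_0+HC$ of [5], Theorem 3 gives all determined functionals explicitly. It covers every case except one that requires both $\operatorname{rank}C=1$ and a nonsymmetric right-hand side. For Gramians in this class, determining a single nonzero positive semidefinite functional already requires determining the whole Gramian (Corollary 1).

Some ingredients are known. The nested equations in Theorem 1(iv) are the moment recursion of parametric model reduction [6]; our contribution there is the sharp order at which it can be stopped. Theorem 2 uses standard tools of algebraic complexity [7], [8]. Covariance assignment [9] describes the solutions attainable by $A_0+BK$, whereas our unknown factor is on the other side. Output controllability Gramians without prior knowledge are treated in [10]. We cite that paper from memory, and it may overlap with the prior-free case of Corollary 1.

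Section II states the problems, Section III presents the results, and Section IV lists what remains open. Two longer proofs are in the Appendix.

**Notation.** *(i) Matrices:* We write $\langle R,P\rangle=\operatorname{tr}(R^\top P)$ and $L_X(P)=XP+PX^\top$. The spaces of real symmetric and skew-symmetric $n\times n$ matrices are $\mathbf S_+$ and $\mathbf S_-$. We put $M_\pm=(M\pm M^\top)/2$ and $\nu=n(n+1)/2$. Unit vectors are denoted by $e_i$, and $E_{ij}=e_ie_j^\top$.

*(ii) Hulls:* For $\mathbf X\subseteq\mathbb R^{n\times n}$, $\operatorname{hull}_q(\mathbf X)$ is the common zero set of all real polynomials of degree at most $q$ that vanish on $\mathbf X$. Thus $\operatorname{hull}_1(\mathbf X)=\operatorname{aff}(\mathbf X)$. We call $\mathbf X$ *solid* if it has nonempty interior in $\operatorname{aff}(\mathbf X)$. In that case, $\operatorname{hull}_q(\mathbf X)=\operatorname{aff}(\mathbf X)$ for all $q\ge1$.

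## II. PROBLEM FORMULATION

### A. Joint Informativity for Lyapunov Equations

We adopt the setting of [5]. Let $\mathbf A_n$ be the open set of real $n\times n$ matrices whose eigenvalues satisfy $\lambda_i+\lambda_j\ne0$ for all $i,j$. Fix $Q\in\mathbb R^{n\times n}$. For $X\in\mathbf A_n$, let $\Phi(X)$ be the unique solution $P$ of

$$XP+PX^\top=-Q. \tag{1}$$

The true system is $\dot x=Ax$, with unknown $A\in\mathbf A_n$. The dataset $\mathcal D$ is a state trajectory on an interval. The set $\Sigma_{\mathcal D}$ of matrices in $\mathbf A_n$ that reproduce it is the intersection of $\mathbf A_n$ with an affine space [5, Lemma 2]. Prior knowledge is a set $\Sigma_{\rm pk}\subseteq\mathbf A_n$ containing $A$. Put $\Sigma=\Sigma_{\mathcal D}\cap\Sigma_{\rm pk}$ and $d=\dim\operatorname{aff}(\Sigma)$, and write

$$\operatorname{aff}(\Sigma)=\{A(\theta)\mid\theta\in\mathbb R^d\},\qquad A(\theta)=A_0+\sum_{i=1}^d\theta_iA_i,\qquad A_0\in\mathbf A_n. \tag{2}$$

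The pair $(\mathcal D,\Sigma_{\rm pk})$ is *jointly informative* if $\Phi$ is constant on $\Sigma$. By [5, Theorem 1], this holds if and only if the equations

$$L_{A_0}(P)=-Q,\qquad L_{A_i}(P)=0\quad(i=1,\dots,d) \tag{3}$$

have a solution.

The set $\Sigma$ is solid whenever $\Sigma_{\rm pk}$ is the intersection of a convex set and an open set. Indeed, $\Sigma$ is then such an intersection too, and the relative interior of a convex set is dense in it. This covers linear relations, parameter bounds, sign constraints, and Hurwitz stability.

### B. Informativity Modulo a Subspace

For nonempty $\mathbf X\subseteq\mathbf A_n$, define the *ambiguity space*

$$\mathcal U(\mathbf X)=\operatorname{span}\{\Phi(X)-\Phi(X')\mid X,X'\in\mathbf X\}.$$

**Definition 1.** Let $\mathcal N$ be a subspace of $\mathbb R^{n\times n}$. The pair $(\mathcal D,\Sigma_{\rm pk})$ is *jointly informative modulo* $\mathcal N$ if $\mathcal U(\Sigma)\subseteq\mathcal N$.

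The numbers $\langle R_j,\Phi(A)\rangle$, $j=1,\dots,p$, are determined exactly when Definition 1 holds with $\mathcal N=\{R_1,\dots,R_p\}^\perp$. The notion of [5] is the case $\mathcal N=\{0\}$.

**Example 1.** Let $n=3$, $Q=4E_{11}$, $\Sigma_{\rm pk}=-I+\mathbf S_-$, and $x(t)=e^{-t}e_3$. Then $\Sigma$ consists of the matrices $A(\theta)=-I+\theta(E_{12}-E_{21})$, and

$$\Phi(A(\theta))=\frac1{1+\theta^2}\begin{bmatrix}2+\theta^2&-\theta&0\\-\theta&\theta^2&0\\0&0&0\end{bmatrix}.$$

The pair is not jointly informative, but it determines $p_{11}+p_{22}=2$.

If it is also known that $\theta=\pm1$, then $p_{11}=3/2$ is determined as well. However, $p_{11}$ is not constant on the affine hull of these two matrices.

**Problem 1.** Given a subspace $\mathcal N$ of dimension $k<n^2$, decide whether the pair is jointly informative modulo $\mathcal N$. If so, find $\Phi(A)$ modulo $\mathcal N$.

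**Problem 2.** Find $\mathcal U(\Sigma)$, whose orthogonal complement consists of all determined linear functionals.

## III. INFORMATIVITY ANALYSIS

### A. Characterization by Polynomial Hulls

In the setting of Problem 1, put

$$q=\min\{k+1,\nu\}.$$

The following lemma shows that the level sets of $\Phi$ modulo $\mathcal N$ are defined by equations of degree at most $q$.

**Lemma 1.** For each $P_0\in\mathbb R^{n\times n}$, there is a finite family $\mathcal F$ of polynomials of degree at most $q$ with the following properties on $\mathbf A_n$.

(a) $\Phi(X)\in P_0+\mathcal N$ if and only if $f(X)=0$ for all $f\in\mathcal F$.

(b) Each $f\in\mathcal F$ has the form $f(X)=\langle W_f(X),\Phi(X)-P_0\rangle$, where $W_f$ is a polynomial map into $\mathcal N^\perp$.

*Proof.* We give one family of degree at most $k+1$ and one of degree at most $\nu$.

Let $N_1,\dots,N_k$ be a basis of $\mathcal N$. The matrix

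$$M(X)=\begin{bmatrix}\operatorname{vec}L_X(N_1)&\cdots&\operatorname{vec}L_X(N_k)&\operatorname{vec}(L_X(P_0)+Q)\end{bmatrix} \tag{4}$$

is affine in $X$. Take its minors of order $k+1$. For $X\in\mathbf A_n$, the last column is $-\operatorname{vec}L_X(\Phi(X)-P_0)$ and $L_X$ is invertible, which gives (a). If the last column is replaced by $-\operatorname{vec}L_X(Y)$, each minor is polynomial in $X$, linear in $Y$, and zero for $Y\in\mathcal N$. This gives (b).

For the second family, note that $L_X$ preserves $\mathbf S_+$ and $\mathbf S_-$. Its determinants on these spaces are

$$\delta(X)=\prod_{i\le j}(\lambda_i+\lambda_j),\qquad \delta'(X)=\prod_{i<j}(\lambda_i+\lambda_j).$$

They are polynomials in $X$ of degrees $\nu$ and $\nu-n$, with $\delta=2^n\det(X)\,\delta'$ and $\mathbf A_n=\{\delta\ne0\}$. Cramer's rule on the two spaces shows that $\delta\Phi$ is polynomial of degree at most $\nu-1$. Hence the polynomials $\delta(X)\langle R,\Phi(X)-P_0\rangle$, with $R$ in a basis of $\mathcal N^\perp$, have degree at most $\nu$ and satisfy (a) and (b). ∎

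**Proposition 1.** For nonempty $\mathbf X\subseteq\mathbf A_n$, we have $\mathcal U(\mathbf X)\subseteq\mathcal N$ if and only if $\mathcal U(\operatorname{hull}_q(\mathbf X)\cap\mathbf A_n)\subseteq\mathcal N$.

*Proof.* Suppose $\mathcal U(\mathbf X)\subseteq\mathcal N$, and take $P_0\in\Phi(\mathbf X)$. The polynomials of Lemma 1 vanish on $\mathbf X$, hence on its hull. Lemma 1(a) gives the required inclusion. The converse holds because the hull contains $\mathbf X$. ∎

Taking $\mathcal N=\mathcal U(\Sigma)$ when this space is proper, we obtain

$$\mathcal U(\Sigma)=\mathcal U(\operatorname{aff}(\Sigma)\cap\mathbf A_n)\quad\text{if $\Sigma$ is solid.} \tag{5}$$

### B. Necessary and Sufficient Condition

Call $\mathbf T=\{T_1,\dots,T_m\}\subseteq\mathbf A_n$ a *test set of degree $q$* if $\operatorname{hull}_q(\mathbf T)=\operatorname{hull}_q(\Sigma)$.

**Theorem 1.** Consider Problem 1 with arbitrary prior knowledge. The set $\Sigma$ contains a test set of degree $q$ with at most $\binom{d+q}{q}$ elements. For any test set of degree $q$, the following are equivalent.

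(i) The pair $(\mathcal D,\Sigma_{\rm pk})$ is jointly informative modulo $\mathcal N$.

(ii) $\mathcal U(\operatorname{hull}_q(\Sigma)\cap\mathbf A_n)\subseteq\mathcal N$.

(iii) There are $P\in\mathbb R^{n\times n}$ and $Y_1,\dots,Y_m\in\mathcal N$ such that

$$L_{T_j}(P+Y_j)=-Q\qquad(j=1,\dots,m). \tag{6}$$

If $k=0$ or $\Sigma$ is solid, these are also equivalent to the following.

(iv) There are $P_0\in\mathbb R^{n\times n}$ and $P_\alpha\in\mathcal N$, indexed by $\alpha\in\mathbb Z_{\ge0}^d$ with $1\le|\alpha|\le q$, such that

$$L_{A_0}(P_0)=-Q,\qquad L_{A_0}(P_\alpha)+\sum_{i:\,\alpha_i>0}L_{A_i}(P_{\alpha-e_i})=0. \tag{7}$$

When the conditions hold, $\Phi(A)\in P+\mathcal N$ in (iii) and $\Phi(A)\in P_0+\mathcal N$ in (iv).

*Proof.* The polynomials of degree at most $q$ on $\operatorname{aff}(\Sigma)$ form a space of dimension $\binom{d+q}{q}$. Among the evaluation functionals at points of $\Sigma$, choose a basis of their span. A polynomial of degree at most $q$ that vanishes at the chosen points vanishes on $\Sigma$. These points therefore form a test set.

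Statement (iii) says that $\Phi(\mathbf T)$ lies in one coset of $\mathcal N$, that is, $\mathcal U(\mathbf T)\subseteq\mathcal N$. Proposition 1, applied to $\Sigma$ and to $\mathbf T$, proves the equivalence of (i)–(iii).

If $k=0$ or $\Sigma$ is solid, then $\operatorname{hull}_q(\Sigma)=\operatorname{aff}(\Sigma)$. The map $\theta\mapsto\Phi(A(\theta))$ is analytic near zero. Comparing coefficients in (1) shows that its Taylor coefficients satisfy (7). They are the only solution in $\mathbb R^{n\times n}$, since $L_{A_0}$ is invertible. Thus (ii) implies (iv).

Conversely, assume (iv). Lemma 1(b) gives $f(A(\theta))=O(\|\theta\|^{q+1})$ for every $f\in\mathcal F$. A polynomial of degree at most $q$ with this property is zero. Lemma 1(a) now gives (ii).

The last assertion follows from (ii), because $A$, $T_1$, and, in case (iv), $A_0$ lie in $\operatorname{hull}_q(\Sigma)\cap\mathbf A_n$. ∎

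For $k=0$, we have $q=1$ and $P_{e_i}=0$, so (7) is exactly (3).

**Example 2.** In the first setting of Example 1, take $\mathcal N=\operatorname{span}\{E_{12}+E_{21},E_{11}-E_{22}\}$, so that $q=3$. Equations (7) give

$$P_0=2E_{11},\qquad P_1=-P_3=-(E_{12}+E_{21}),\qquad P_2=E_{22}-E_{11}.$$

Hence $\Phi(A)\in2E_{11}+\mathcal N$, although (3) has no solution.

**Proposition 2.** For every $n\ge1$ and $0\le k<n^2$, each of (ii), (iii), and (iv) ceases to be equivalent to (i) if $q$ is replaced by $q-1$.

*Proof.* Take the zero trajectory, so that $\Sigma=\Sigma_{\rm pk}$. Let all entries of $Q$ be one, and put $X(t)=-\operatorname{diag}(t+2,t+4,\dots,t+2^n)$ for $t\ge0$. Then

$$\Phi(X(t))_{ab}=\frac1{2t+2^a+2^b}.$$

The $\nu$ numbers $2^a+2^b$, $a\le b$, are distinct. A nonzero affine function on $\mathbf S_+$ therefore restricts to a nonzero rational function of $t$ with at most $\nu$ zeros. Consequently, $\Phi(X(0)),\dots,\Phi(X(\nu))$ are affinely independent.

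Let $\mathbf T=\{X(0),\dots,X(q-1)\}$. Since $q-1\le k<n^2$ and $q\le\nu$, some $k$-dimensional $\mathcal N$ contains $\mathcal U(\mathbf T)$ but not $\Phi(X(q))-\Phi(X(0))$. A polynomial of degree at most $q-1$ that vanishes at $q$ collinear points vanishes on their line, so $X(q)\in\operatorname{hull}_{q-1}(\mathbf T)$. For $\Sigma=\mathbf T$, (i) holds and the modified (ii) fails. For $\Sigma=\mathbf T\cup\{X(q)\}$, the modified (iii) holds with test set $\mathbf T$, and (i) fails.

Finally, take $\Sigma=\{X(t)\mid t\ge0\}$ and $A_0=X(0)$. The Taylor coefficient $P_j$ has entries $(-2)^j(2^a+2^b)^{-j-1}$. By the Vandermonde determinant, $P_1,\dots,P_\nu$ are independent. Choose a $k$-dimensional $\mathcal N$ containing $P_1,\dots,P_{q-1}$ but not $P_q$. Then the modified (iv) holds and (i) fails. ∎

### C. Computational Cost

System (7) can be exponentially large when $k$ grows. To describe the actual cost, recall *symbolic determinant identity testing* (SDIT): given rational square matrices $B_i$, decide whether $\det(\sum_i\theta_iB_i)$ is the zero polynomial. A deterministic polynomial-time algorithm for SDIT would imply major circuit lower bounds [11].

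**Theorem 2.** Suppose that $\Sigma$ is solid and that (2), $Q$, and a basis of $\mathcal N$ are given by rational matrices.

(a) Problem 1 can be solved deterministically in time $(k+2)^{2k+2}$ times a polynomial in the input size.

(b) A randomized polynomial-time algorithm returns a subspace of $\mathcal U(\Sigma)$ that equals $\mathcal U(\Sigma)$ with probability at least $1/2$.

(c) For unrestricted $k$, the decision in Problem 1 is polynomial-time equivalent to SDIT. This remains true when all consistent matrices are Hurwitz, $Q=E_{11}$, and only the entry $p_{nn}$ is requested.

*Proof.* Put $P_0=\Phi(A_0)$. By (5), we may work on $\operatorname{aff}(\Sigma)\cap\mathbf A_n$.

(a) Informativity means that $M(A(\theta))$ in (4) has rank $k$ over $\mathbb R(\theta)$. Its first $k$ columns are independent at $\theta=0$. Choose a nonsingular $k\times k$ submatrix of these columns. The rank is $k$ exactly when the $n^2-k$ minors bordering this submatrix vanish identically.

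Each bordering submatrix ranges over an affine space of dimension $r\le(k+1)^2$, which Gaussian elimination parametrizes by $r$ variables. Its determinant has degree at most $k+1$. By Newton interpolation, it is zero if and only if it vanishes on $\{\alpha\in\mathbb Z_{\ge0}^r\mid|\alpha|\le k+1\}$. This set has at most $(r+1)^{k+1}\le(k+2)^{2k+2}$ points.

(b) Draw $n^2$ independent uniform points $\theta$ from $\{1,\dots,4\nu n^2\}^d$. Discard those with $A(\theta)\notin\mathbf A_n$, and return the span of the matrices $\Phi(A(\theta))-P_0$.

If the current span is smaller than $\mathcal U(\Sigma)$, choose $R$ orthogonal to it but not to $\mathcal U(\Sigma)$. The polynomial $\delta(A(\theta))^2\langle R,\Phi(A(\theta))-P_0\rangle$ is nonzero and has degree at most $2\nu$. Any sample at which it is nonzero is retained and enlarges the span. By the Schwartz–Zippel lemma [7], it vanishes at the next sample with probability at most $2\nu/(4\nu n^2)$. A union bound over the $n^2$ draws proves (b).

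(c) Let $R(\eta)$ be a linear parametrization of $\mathcal N^\perp$, and put $\mathsf L(\theta)=I\otimes A(\theta)+A(\theta)\otimes I$. The Schur complement formula gives

$$\det\begin{bmatrix}\mathsf L(\theta)&\operatorname{vec}Q\\(\operatorname{vec}R(\eta))^\top&-\langle R(\eta),P_0\rangle\end{bmatrix}=\det\mathsf L(\theta)\,\langle R(\eta),\Phi(A(\theta))-P_0\rangle.$$

This polynomial is zero exactly when informativity holds. The matrix is affine in $(\theta,\eta)$, and homogenizing it gives an instance of SDIT.

Conversely, let $g(\theta)=\det(\sum_i\theta_iB_i)$. The construction of [8] yields in polynomial time a layered acyclic graph with affine edge labels such that $g$ is the sum, over all source-to-sink paths, of the products of their labels. Number the source $1$ and the sink $n$, and let $r$ be the common path length. Let $\Gamma(\theta)_{ji}$ be the label of the edge $i\to j$.

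Take $\Sigma_{\rm pk}=\{-I+\Gamma(\theta)\}$, with $\theta$ free, and $Q=E_{11}$. Since $\Gamma(\theta)$ is nilpotent and $\Gamma(\theta)e_n=0$, all these matrices are Hurwitz and reproduce $x(t)=e^{-t}e_n$. Moreover,

$$\Phi(-I+\Gamma(\theta))_{nn}=\int_0^\infty\bigl(e^{-t}e_n^\top e^{t\Gamma(\theta)}e_1\bigr)^2dt=g(\theta)^2\int_0^\infty\frac{e^{-2t}t^{2r}}{(r!)^2}\,dt.$$

As $g(0)=0$, this entry is constant if and only if $g\equiv0$. ∎

### D. Closed Form in a Special Case

For the following class, the ambiguity space has an explicit structure.

**Assumption 1.** The set $\Sigma$ is solid, and $\operatorname{aff}(\Sigma)=\{A_0+HC\mid H\in\mathbb R^{n\times l}\}$, where $A_0\in\mathbf A_n$ and $C\in\mathbb R^{l\times n}$ has rank $l\ge1$.

Unless the system is identified, this holds under [5, Assumption 1], with $\operatorname{Ker}C=\operatorname{Im}Z$ in the notation of [5, Theorem 3]. In particular, it covers the absence of prior knowledge. It is preserved when open constraints, such as Hurwitz stability, are added.

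Let $P_0=\Phi(A_0)$, with symmetric and skew-symmetric parts $P_+$ and $P_-$. Call a sign $\sigma\in\{+,-\}$ *active* if $CA_0^jP_\sigma C^\top\ne0$ for some $0\le j<n$. Define

$$\mathcal V=\operatorname{span}\{A_0^jP_0C^\top H^\top+HCP_0(A_0^\top)^j\mid0\le j<n,\ H\in\mathbb R^{n\times l}\}.$$

If $l=1$, write $C=c^\top$ and $b=A_0^{-\top}c$. The *exceptional case* is the one in which $l=1$, the sign $+$ is active, and $b^\top Qb=0$.

Let $\mathbf O$ denote $\mathbf A_n$. If $A_0$ is Hurwitz, $\mathbf O$ may instead denote the set of Hurwitz matrices. The next two lemmas are proved in the Appendix.

**Lemma 2.** Under Assumption 1, if neither sign is active, then $\mathcal U(\Sigma)=\mathcal V$.

**Lemma 3.** Under Assumption 1, suppose that $l\ge2$ or the sign $-$ is inactive. Let $\langle R,\Phi(\cdot)\rangle$ be bounded on $\operatorname{aff}(\Sigma)\cap\mathbf O$. Outside the exceptional case, $R_\sigma=0$ for every active $\sigma$. In the exceptional case, $b$ and $c$ are independent and $R_+$ is a multiple of $bc^\top+cb^\top$.

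**Theorem 3.** Under Assumption 1, suppose that $l\ge2$ or the sign $-$ is inactive. Put

$$\mathcal W=\mathcal V+\sum_{\sigma\text{ active}}\mathbf S_\sigma.$$

Outside the exceptional case, $\mathcal U(\Sigma)=\mathcal W$. In the exceptional case,

$$\mathcal U(\Sigma)=\{Y\in\mathcal W\mid b^\top Y_+c=0\}.$$

*Proof.* If neither sign is active, apply Lemma 2. Otherwise, set $\mathbf S'_\sigma=\mathbf S_\sigma$, except that $\mathbf S'_+=\{Y\in\mathbf S_+\mid b^\top Yc=0\}$ in the exceptional case. By (5), Lemma 3 applies to every $R\perp\mathcal U(\Sigma)$. Hence $\mathbf S'_\sigma\subseteq\mathcal U(\Sigma)$ for each active $\sigma$. If both signs are active, then $l\ge2$ and the result follows.

Suppose that only $\sigma$ is active. The projection of $\mathcal U(\Sigma)$ onto $\mathbf S_\sigma$ lies in $\mathbf S'_\sigma$. This needs proof only in the exceptional case. There, for $X=A_0+hc^\top\in\mathbf A_n$, we have $b^\top X=(1+b^\top h)c^\top$ and $1+b^\top h=\det X/\det A_0\ne0$. Multiplying (1) by $b^\top$ and $b$ gives $b^\top\Phi(X)_+c=0$, as required.

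Thus $\mathcal U(\Sigma)$ is the direct sum of $\mathbf S'_\sigma$ and its own projection onto $\mathbf S_{-\sigma}$. That projection is the ambiguity space for the right-hand side $Q_{-\sigma}$, for which neither sign is active. By Lemma 2, it is the space $\mathcal V$ formed with $P_{-\sigma}$ in place of $P_0$. This is the projection of $\mathcal V$ onto $\mathbf S_{-\sigma}$, which proves both formulas. ∎

The hypothesis on $l$ and the sign $-$ holds for every symmetric $Q$. It also holds for every $Q$ when there is no prior knowledge. In that case $\operatorname{Ker}C$ is $A_0$-invariant, so for $l=1$ the number $c^\top A_0^jP_-c$ is a multiple of $c^\top P_-c=0$.

**Example 3.** The hypothesis cannot be dropped. For

$$X=\begin{bmatrix}0&\alpha\\1&\beta\end{bmatrix},\quad Q=\begin{bmatrix}0&1\\-1&2\end{bmatrix},\qquad\text{we have}\qquad\Phi(X)=\frac1\beta\begin{bmatrix}\alpha&-1\\1&-1\end{bmatrix}.$$

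Here $C=[0\ \ 1]$ and both signs are active. The ambiguity space has dimension two, whereas the formulas of Theorem 3 would give at least three.

For Gramians, we obtain a much stronger form of the necessity part of [5, Theorem 3].

**Corollary 1.** Under Assumption 1, let $Q$ and $R\ne0$ be symmetric positive semidefinite. The following are equivalent.

(i) $\Phi$ is constant on $\Sigma$.

(ii) $\operatorname{tr}(R\Phi)$ is constant on $\Sigma$.

(iii) $\operatorname{tr}(R\Phi)$ is bounded on $\operatorname{aff}(\Sigma)\cap\mathbf O$.

(iv) $CA_0^jQ=0$ for $0\le j<n$.

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by (5).

Assume (iii). Since $bc^\top+cb^\top$ is indefinite for independent $b,c$, Lemma 3 shows that $+$ is inactive. Identity (10) in the Appendix then gives $C(\mathrm i\omega I-A_0)^{-1}Q^{1/2}=0$ for all real $\omega$, which implies (iv).

Assume (iv). The columns of $Q$ lie in an $A_0$-invariant subspace of $\operatorname{Ker}C$. The symmetric matrices with columns in that subspace are preserved by $L_{A_0}$, and hence by its inverse. Thus $CP_0=0$, and $P_0$ solves (1) for every $X=A_0+HC$. ∎

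## IV. CONCLUSIONS AND FUTURE WORK

We characterized when data and arbitrary prior knowledge determine prescribed linear functionals of a Lyapunov solution, using a polynomial hull of optimal degree. For solid consistent sets with a given affine hull, all determined functionals can be found in randomized polynomial time. For the family $A_0+HC$, they have a closed form unless $\operatorname{rank}C=1$ and the sign $-$ is active.

That remaining case is covered by Theorems 1 and 2, but we have no closed form for it or for two-sided families $A_0+BHC$. For general nonsolid sets, constructing a test set depends on how the prior knowledge is described, as does constructing the affine hull in [5]. Error bounds under noise are also left open.

## APPENDIX

Throughout the Appendix, $A$ stands for $A_0$ and $L=L_{A_0}$. By (5), $\mathcal U=\mathcal U(\Sigma)$ is the ambiguity space of all matrices $A+HC\in\mathbf A_n$.

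### A. Proof of Lemma 2

For a real rational function $\phi(s)$ with no pole at an eigenvalue of $A$, put

$$V(\phi,H)=\phi(A)P_0C^\top H^\top+HCP_0\phi(A)^\top.$$

This expression is bilinear in $(\phi,H)$, and its values span $\mathcal V$. Since neither sign is active, $C\phi(A)P_0C^\top=C\phi(A)P_0^\top C^\top=0$. Direct multiplication gives

$$L(V(\phi,H))=V(s\phi,H)+V(\phi,AH),\qquad L_{H'C}(V(\phi,H))=V(\phi,H'CH). \tag{8}$$

Hence every $L_{A+HC}$ preserves $\mathcal V$. Since

$$\Phi(A+HC)-P_0=-L_{A+HC}^{-1}(V(1,H)), \tag{9}$$

we obtain $\mathcal U\subseteq\mathcal V$.

For the reverse inclusion, take $H=hz^\top$ with $z\ne0$, and write

$$(sI+A)^{-1}h=\sum_ig_i(s)e_i,\qquad\gamma(s)=z^\top C(sI+A)^{-1}h.$$

These functions have no poles at eigenvalues of $A$, because $A\in\mathbf A_n$. The two identities in (8) give, in turn,

$$L^{-1}(V(\phi,H))=\sum_iV(g_i\phi,e_iz^\top),\qquad L_{HC}L^{-1}(V(\phi,H))=V(\gamma\phi,H).$$

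Expanding (9) for small $t$, we get

$$L\bigl(\Phi(A+tHC)-P_0\bigr)=\sum_{j\ge0}(-t)^{j+1}V(\gamma^j,H).$$

Therefore $V(\gamma^j,hz^\top)\in L(\mathcal U)$ for all $j\ge0$.

For any eigenvalues $\lambda,\mu$ of $A$, the row vector $z^\top C(\lambda I+A)^{-1}(\mu I+A)^{-1}$ is nonzero. For $h$ outside a finite union of proper subspaces, none of these rows annihilates $h$. By the resolvent identity, $\gamma$ is then injective on the spectrum of $A$ and has nonzero derivative there.

For such $h$, the minimal polynomials of $\gamma(A)$ and $A$ have the same degree. Since $\gamma(A)\in\mathbb R[A]$, it follows that $\mathbb R[\gamma(A)]=\mathbb R[A]$. Thus $V(s^j,hz^\top)\in L(\mathcal U)$ for a dense set of $h$, and hence for all $h$. As $z$ was arbitrary, $\mathcal V\subseteq L(\mathcal U)$. This gives $\dim\mathcal V\le\dim\mathcal U$, so $\mathcal U=\mathcal V$. ∎

### B. Proof of Lemma 3

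We move eigenvalues toward the imaginary axis and compute the directions in which $\Phi$ diverges.

**Step 1: Activity in the frequency domain.** Put $G(s)=C(sI-A)^{-1}$ and $F_\sigma(s)=G(s)P_\sigma C^\top$. From $Q_\sigma=(sI-A)P_\sigma+P_\sigma(-sI-A^\top)$, we obtain

$$\Psi_\sigma(s):=G(s)Q_\sigma G(-s)^\top=F_\sigma(s)+\sigma F_\sigma(-s)^\top. \tag{10}$$

The two terms on the right are strictly proper and have no common pole. Hence $\sigma$ is active if and only if $\Psi_\sigma\not\equiv0$.

**Step 2: Directions of divergence.** Call the spectrum of a real matrix *admissible* if it satisfies the eigenvalue condition defining $\mathbf O$. This is an open condition, and it excludes eigenvalues on the imaginary axis.

Let $X_\epsilon$, $\epsilon\ge0$, be a continuous family in $\operatorname{aff}(\Sigma)$. Suppose that its eigenvalues, with multiplicity, are $-\epsilon\pm\mathrm i\omega$, where $\omega>0$, together with a fixed admissible spectrum. Then $X_\epsilon\in\mathbf O$ for small $\epsilon>0$. Let $X_0v=\mathrm i\omega v$ and $w^\top X_0=\mathrm i\omega w^\top$, with $v,w\ne0$.

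Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projectors for $-\epsilon+\mathrm i\omega$, its conjugate, and the remaining eigenvalues. They are continuous at $\epsilon=0$. On the blocks $\Pi_1Y\Pi_2^\top$ and $\Pi_2Y\Pi_1^\top$, the operator $L_{X_\epsilon}$ is multiplication by $-2\epsilon$. On every other block its eigenvalues stay away from zero, so its inverse stays bounded. Therefore

$$\epsilon\,\Phi(X_\epsilon)\longrightarrow\frac{\operatorname{Re}\bigl[(w^\top Q\bar w)\,v\bar v^\top\bigr]}{|w^\top v|^2}.$$

Boundedness of $\langle R,\Phi\rangle$ gives $\operatorname{Re}[(w^\top Q\bar w)(v^\top R\bar v)]=0$, that is,

$$(w^\top Q_+\bar w)(v^\top R_+\bar v)+(w^\top Q_-\bar w)(v^\top R_-\bar v)=0. \tag{11}$$

If the moving pair is replaced by a single eigenvalue $-\epsilon$, the same argument gives

$$(w^\top Qw)(v^\top R_+v)=0 \tag{12}$$

for real right and left null vectors $v,w$ of $X_0$.

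**Step 3: Constructing the families.** Let $Y\in\mathbb R^{n\times l}$ with $CY$ invertible, and let $D\in\mathbb R^{l\times l}$. The matrix

$$X=A+(YD-AY)(CY)^{-1}C$$

satisfies $XY=YD$. Its eigenvalues are those of $D$ together with those of

$$B(Y)=(I-Y(CY)^{-1}C)A\big|_{\operatorname{Ker}C}.$$

The set $\mathbf Y$ of all $Y$ for which $B(Y)$ has admissible spectrum is open. To see that it is nonempty, use coordinates with $C=[I\ \ 0]$ and take $Y=[I\ \ \Theta^\top]^\top$. Then $B(Y)=A_{22}-\Theta A_{12}$. The unobservable eigenvalues of $(A_{12},A_{22})$ are eigenvalues of $A$. Pole placement [12] moves all the others far along the negative real axis, giving an admissible spectrum.

**Step 4: The case $l\ge2$.** For generic $Z\in\mathbb R^{l\times2}$, the matrix $Z^\top C$ has rank two and has the same active signs as $C$. Replacing $C$ by $Z^\top C$ only shrinks the family, so we may assume $l=2$.

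Fix $\omega>0$ such that $\Psi_\sigma(\mathrm i\omega)\ne0$ for every active $\sigma$. Put

$$G=G(\mathrm i\omega),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\Omega=G^\top JG,$$

$$K_\sigma=\Omega^\top Q_\sigma\bar\Omega=G^\top J^\top\Psi_\sigma(\mathrm i\omega)J\bar G.$$

Since $G$ has full row rank, $\Omega$ is skew-symmetric of rank two, and $K_\sigma\ne0$ exactly when $\sigma$ is active.

Let $[\operatorname{Re}v\ \ \operatorname{Im}v]\in\mathbf Y$. Step 3 provides a family as in Step 2 with $X_\epsilon v=(\mathrm i\omega-\epsilon)v$. Since $X_0=A+HC$ for some $H$, its left eigenvector has the form $w^\top=y^\top G$ with $0\ne y\in\mathbb C^2$. It also satisfies $w^\top\bar v=0$. Thus $JG\bar v$ is a multiple of $y$, and (11) holds with $w$ replaced by $\Omega\bar v$.

A polynomial in $(v,\bar v)$ that vanishes on a nonempty open subset of $\mathbb C^n$ is zero. Hence

$$(u^\top K_+v)(v^\top R_+u)+(u^\top K_-v)(v^\top R_-u)=0\qquad(u,v\in\mathbb C^n). \tag{13}$$

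Suppose that $+$ is active. We claim that $K_+^\top\ne-K_+$. Otherwise $K_+$ has rank at least two, and its kernel contains both $\operatorname{Ker}\bar\Omega$ and $\operatorname{Ker}\Omega$. These two kernels have codimension two, so they coincide. Skew-symmetric matrices of rank two with the same kernel are proportional. Thus $K_+$ is a multiple of the symmetric matrix $\Omega^\top Q_+\Omega$. Being also skew-symmetric, it is zero, a contradiction.

Setting $u=v$ in (13) now gives $(v^\top K_+v)(v^\top R_+v)\equiv0$ with a nonzero first factor, so $R_+=0$.

The first product in (13) therefore vanishes whether or not $+$ is active. If $-$ is active, the second product gives $R_-=0$.

**Step 5: The case $l=1$.** By hypothesis $\Psi_-\equiv0$, and we may assume that $+$ is active. For $v\in\mathbf Y$, Step 3 gives a family with $X_\epsilon v=-\epsilon v$. The left null vector of $X_0=A+hc^\top$ is proportional to $b$. If $b^\top Qb\ne0$, then (12) gives $R_+=0$.

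Suppose that $b^\top Qb=0$. If $b$ and $c$ were dependent, $c^\top$ would be a left eigenvector of $A$ with $c^\top Qc=0$. This would give $\Psi_+\equiv0$. Hence $b$ and $c$ are independent, and the observable part of $(c^\top,A)$ has dimension at least two.

Pole placement gives $X\in\operatorname{aff}(\Sigma)\cap\mathbf O$ with distinct real eigenvalues $s_1,s_2$ that are not eigenvalues of $A$. Their eigenvectors are not in $\operatorname{Ker}c^\top$, so we normalize them by $c^\top v_1=c^\top v_2=1$. Then $m_0=v_1-v_2$ satisfies

$$c^\top m_0=0,\qquad Am_0=s_1v_1-s_2v_2,\qquad c^\top Am_0\ne0.$$

For $m\in\operatorname{Ker}c^\top$ near $m_0$ and any $\omega>0$, there is a unique $X_\epsilon\in\operatorname{aff}(\Sigma)$ with

$$X_\epsilon Am=-2\epsilon Am-(\omega^2+\epsilon^2)m.$$

Since $X_\epsilon m=Am$, the plane $\mathcal E_m=\operatorname{span}\{m,Am\}$ is invariant and carries the eigenvalues $-\epsilon\pm\mathrm i\omega$.

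Every class in $\mathbb R^n/\mathcal E_m$ has a representative in $\operatorname{Ker}c^\top$, where all members of $\operatorname{aff}(\Sigma)$ agree. All members that preserve $\mathcal E_m$ therefore induce the same quotient map. For $m=m_0$, its spectrum is part of that of $X$ and is admissible. By continuity it remains admissible for $m$ near $m_0$, independently of $\omega$ and $\epsilon$.

Apply (11) with $v=Am+\mathrm i\omega m$ and $w^\top=G(\mathrm i\omega)$. This yields

$$\Psi_+(\mathrm i\omega)\bigl[(Am)^\top R_+(Am)+\omega^2m^\top R_+m\bigr]=0.$$

The first factor is nonzero for all but finitely many $\omega$, so both terms in the bracket vanish. As $m$ ranges over an open subset of $\operatorname{Ker}c^\top$, the form $x^\top R_+x$ vanishes on $\operatorname{Ker}c^\top$ and on $A\operatorname{Ker}c^\top=\operatorname{Ker}b^\top$. These hyperplanes are distinct, so the form is a multiple of $(b^\top x)(c^\top x)$. ∎

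## REFERENCES

[1] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[2] A. Shakouri, H. J. van Waarde, T. M. J. T. Baltussen, and W. P. M. H. Heemels, "Data-driven stabilization using prior knowledge on stabilizability and controllability," arXiv:2510.25452, 2025.

[3] Y. Zhang, W. Xu, Y. Feng, K. Huang, and K. You, "Weak and strong data informativity with structural priors for system analysis," arXiv:2610.38459, 2026.

[4] I. Banno, S. Azuma, R. Ariizumi, T. Asai, and J. Imura, "Data informativity for Lyapunov equations," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[5] I. Banno, "Informativity of data-knowledge pairs for Lyapunov equations," arXiv:2604.18149, 2026.

[6] L. Daniel, O. C. Siong, L. S. Chay, K. H. Lee, and J. White, "A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models," *IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.*, vol. 23, 2004.

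[7] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[8] M. Mahajan and V. Vinay, "Determinant: Combinatorics, algorithms, and complexity," *Chicago J. Theoret. Comput. Sci.*, 1997.

[9] A. Hotz and R. E. Skelton, "Covariance control theory," *Int. J. Control*, vol. 46, 1987.

[10] I. Banno, "Data informativity for output controllability Gramians and its duality," in *Proc. IEEE Conf. Decis. Control*, 2025.

[11] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.

[12] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.
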